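\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\eh}{\mathcal{E}_h}
\newcommand{\ehi}{\mathcal{E}_h^{\mathrm{int}}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Vh}{\mathbf{V}_h}
\newcommand{\Uh}{\mathbb{U}_h^0}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\ds}{\,\mathrm{d}s}
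\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title[Inf-sup stable RDA for Darcy flow]{An Inf-Sup Stable Reconstructed Discontinuous Approximation with Wide Patches for Darcy Flow on Quasi-Uniform Polytopal Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The reconstructed discontinuous approximation (RDA) places one velocity and one pressure in each element. We prove that such collocated pairs satisfy the inf-sup condition once the central normal flux is shifted by the jump of $\ba\cdot\bu$, where $\ba$ is any constant vector with $|\ba|>1/2$. This holds in the Darcy and the Stokes norms, for all polynomial degrees and on all shape-regular quasi-uniform polytopal meshes, provided that the patches have a sufficiently large, mesh-independent number of layers. For piecewise constants the threshold $1/2$ cannot be lowered.

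For Darcy flow we obtain a symmetric scheme with a zero pressure block and a mesh-independent piecewise constant preconditioner. If the pressure degree is at least one, it converges on Lipschitz polytopes for bounded measurable, uniformly positive permeability tensors. If the pressure degree exceeds the velocity degree by one and the solution is smooth, the $L^2$ velocity error is optimal, and so is the $L^2$ pressure error under $H^2$ regularity.

For the unshifted flux, stability depends on the mesh. Wide patches are stable on simplicial meshes in which every point is within $O(h)$ of the boundary or of a vertex (an edge in three dimensions) of odd valence. Symmetric patches are unstable for all degrees on uniformly refined triangulations and on Cartesian grids.

\noindent\textbf{keywords}: Darcy flow; Reconstructed discontinuous approximation; Inf-sup condition; Collocated grids; Preconditioning.
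\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the Darcy system
\begin{equation}\label{eq:darcy}
\bu+\bK\nabla p=0\quad\text{in }\Omega,\qquad
\nabla\cdot\bu=f\quad\text{in }\Omega,\qquad
\bu\cdot\bn=g\quad\text{on }\Gamma.
\end{equation}
Here $\Omega\subset\mathbb{R}^d$, $d=2,3$, is a bounded connected polytope with Lipschitz boundary $\Gamma$. The tensor $\bK$ is symmetric, bounded, measurable and uniformly positive definite. The data $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$ have equal integrals, and $p$ has mean zero.

The stability of a mixed method for~\eqref{eq:darcy} is governed by the inf-sup condition~\cite{BBF}. The simplest arrangement of unknowns, one velocity vector and one pressure per element, is the standard example of its failure, because central differences do not see a checkerboard pressure. The usual remedy adds pressure terms to the mass equation~\cite{EHL,MH,RC}. Another is to take the pressure constant on clusters of elements~\cite{EHLP}. One-sided differences remove the checkerboard on structured grids~\cite{Reiss}, and one-sided fluxes make interior penalties unnecessary for discontinuous Galerkin (DG) methods with full polynomial spaces on simplices~\cite{CD}. An inequality of inf-sup type for collocated piecewise constants on triangles appears in~\cite{Zim}. We know of no uniform inf-sup theorem for collocated unknowns on general polytopal meshes, even at the lowest order.

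The reconstructed discontinuous approximation (RDA) of Li, Ming, Sun and Yang~\cite{LMSY} builds a space of arbitrary order from one value per element by least squares fitting on patches. Every RDA velocity--pressure pair is therefore collocated. For the Stokes problem, the stability of such pairs was examined by numerical inf-sup tests in~\cite{LSYY}, and the pressure was eliminated in~\cite{LSY}. Li, Liu and Yang~\cite{LLY} showed that a constrained fit makes the RDA energy norm equivalent to that of the piecewise constants. Cui, Gao, Li, Liu, Yang and Zhao~\cite{CGLLYZ} used this to precondition an RDA method for~\eqref{eq:darcy}. They bypass the inf-sup condition with residual, curl and penalty terms. Their system is nonsymmetric, their analysis needs a convex domain and a Lipschitz scalar permeability, and their $L^2$ estimate loses one order. They observe this loss for even degrees. To our knowledge, the inf-sup condition has not been proved for any RDA pair.

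We work with the spaces of~\cite{CGLLYZ} on shape-regular quasi-uniform meshes, with patches of radius comparable to $Lh$. On an interior face we use the normal flux
\begin{equation}\label{eq:flux}
\avg{\bu}\cdot\bn^++\ba\cdot(\bu^+-\bu^-),
\end{equation}
where $\ba\in\mathbb{R}^d$ is one constant vector for the whole mesh. This flux is consistent and single-valued, and it does not involve the pressure. There are three contributions.

First, if $|\ba|>1/2$ and $L\geq L_0$, with $L_0$ independent of $h$, then RDA pairs of all degrees are uniformly inf-sup stable in the Darcy and Stokes norms on every such polytopal mesh (Theorem~\ref{thm:main}). This includes the piecewise constant pair, which needs no patches. For that pair the statement fails whenever $|\ba|<1/2$ (Examples~\ref{ex:structured} and~\ref{ex:notch}).

Second, under the same conditions we obtain a symmetric Darcy scheme without penalty or residual terms. For pressure degree at least one it converges under the assumptions stated after~\eqref{eq:darcy}. With degrees $m$ and $m+1$ and a smooth solution, the $L^2$ errors are $O(h^{m+1})$ for the velocity and, under $H^2$ regularity, $O(h^{m+2})$ for the pressure (Theorem~\ref{thm:error}). A diagonal scaling and one piecewise constant Poisson solve form a mesh-independent preconditioner (Theorem~\ref{thm:minres}).

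Third, we analyze the central flux $\ba=0$. On simplicial meshes, its Darcy inf-sup constant is comparable to the square root of the least eigenvalue of a signless graph Laplacian, up to $O(1/L)$. Wide patches are therefore stable if every point is within $O(h)$ of $\Gamma$ or of a vertex (an edge if $d=3$) of odd valence (Theorem~\ref{thm:parity}). With symmetric patches on uniformly refined triangulations or Cartesian grids, both inf-sup constants are $O(h)$ for all degrees (Example~\ref{ex:structured}).

Sufficiently large patches are also assumed in~\cite{CGLLYZ,LMSY}, but our $L_0$ may be larger and we do not compute it. The stability results make no claim about the small patches used in the experiments of~\cite{CGLLYZ}.

The shift in~\eqref{eq:flux} is related to the flux parameters of the local DG method~\cite{CKSS}, which act on the normal jump only. It also resembles Wilson's addition of a lattice Laplacian to a first-order operator~\cite{Wilson}. The main step of our proof is that one component of the shifted gradient satisfies a maximum principle. An energy identity confines any spurious pressure to a boundary layer, and the maximum principle excludes that layer.

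Section~2 collects notation and estimates for the reconstruction. Section~3 contains the scheme, the inf-sup theorems and the error analysis. Section~4 treats the preconditioner, Section~5 treats the central flux and small shifts, and Section~6 concludes.

\section{Preliminaries}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_B$ for the norm of $L^2(\Omega\cap B)$. The space $L^2_0$ consists of the functions of mean zero. Let $\delta(x)=\dist(x,\Gamma)$. A bounded Lipschitz domain has the following properties, with a constant $C_\Omega\geq1$ that is invariant under dilation.
\begin{itemize}
\item[(D1)] For $x\in\Omega$ and $0<r\leq\diam\Omega$, the set $\Omega\cap B(x,r)$ contains a ball of radius $r/C_\Omega$.
\item[(D2)] Any $x,y\in\Omega$ are joined by a unit-speed curve $\gamma:[0,T]\to\Omega$ with $T\leq C_\Omega|x-y|$ and
\[
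C_\Omega\,\delta(\gamma(t))\geq\min\{t,T-t\}+\min\{\delta(x),\delta(y)\}.
\]
\item[(D3)] For $x\in\Omega$ and $r>0$ there is a domain $\omega$ with $\Omega\cap B(x,r)\subset\omega\subset\Omega\cap B(x,C_\Omega r)$ on which every $\phi\in L_0^2(\omega)$ is the divergence of some $\bw\in[H_0^1(\omega)]^d$ with $\|\nabla\bw\|_\omega\leq C_\Omega\|\phi\|_\omega$.
\end{itemize}
Property (D2) says that $\Omega$ is a uniform domain~\cite{MS}; the last summand can be included because $\delta$ is $1$-Lipschitz. Property (D3) is Bogovski\u{\i}'s theorem~\cite[Section~III.3]{Galdi}. For small $r$ it is applied on a ball, or on a boundary cylinder that is star-shaped with respect to a ball of radius comparable to $r$. Otherwise it is applied on $\Omega$.

Let $\Th$ be a partition of $\Omega$ into at least two polytopes, of maximal diameter $h$. We call it shape-regular and quasi-uniform if it has a conforming, shape-regular, quasi-uniform simplicial refinement in which each element is a face-connected union of a bounded number of simplices. This is assumed throughout. It allows nonconvex elements and hanging nodes. The faces $e\in\eh$ are the facets of the refinement that lie on element boundaries, and $\ehi$ is the set of interior faces. Two elements are \emph{neighbors} if they share a face. The elements whose closures meet a curve in $\Omega$ are connected through neighbors, and only boundedly many of them meet a subarc of length $h$.

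The constants $C,c>0$ may depend on $\Omega$, the mesh regularity, the bounds on $\bK$, the degrees, the vector $\ba$ and the number $\sigma$ in Assumption~\ref{as:patch}. They are independent of $h$ and of the patch parameter $L$. A constant that also depends on $L$ is written $C_L$.

On a face between $K^+$ and $K^-$, with outward normals $\bn^\pm$, we set
\[
\avg{q}=\tfrac12(q^++q^-),\qquad \jump{q}=q^+\bn^++q^-\bn^-,\qquad
\jump{\bv\cdot\bn}=\bv^+\cdot\bn^++\bv^-\cdot\bn^-.
\]
On $\Gamma$ we set $\avg{q}=q$ and $\jump{\bv\cdot\bn}=\bv\cdot\bn$. On the broken space $H^1(\Th)$, with broken gradient $\nabla_h$, we use
\[
\|q\|_{0,h}^2=\|q\|^2+h^2\|\nabla_hq\|^2,\quad
|q|_{1,h}^2=\|\nabla_hq\|^2+\frac1h\sum_{e\in\ehi}\|\jump{q}\|_{L^2(e)}^2,\quad
\|q\|_{1,h}^2=|q|_{1,h}^2+\frac1h\|q\|_{L^2(\Gamma)}^2.
\]
These apply componentwise to vectors. In $|q|_{1,h,B}$ all integrals are restricted to $B$. The trace, inverse and Poincar\'e inequalities~\cite{DE} give
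\begin{equation}\label{eq:basic}
\|q\|_{1,h}\leq Ch^{-1}\|q\|_{0,h},\qquad
\|q_h\|_{0,h}\leq C\|q_h\|,\qquad
\|w-\overline w\|_{0,h}\leq Ch\|\nabla w\|.
\end{equation}
Here $q\in H^1(\Th)$, $q_h$ is a piecewise polynomial, $w\in H^1(\Omega)$, and $\overline w$ is its elementwise mean.

Let $\Uh$ be the space of piecewise constants, with values $q_K$. Fix points $x_K\in K$, taking the barycenter when $K$ is convex, and patches $S(K)\subset\Th$. As in~\cite{CGLLYZ,LLY}, the reconstruction $\Rec^mq$ of $q\in\Uh$ equals, on $K$, the polynomial $\pi$ of degree at most $m$ that minimizes
\begin{equation}\label{eq:LS}
\sum_{K'\in S(K)}|\pi(x_{K'})-q_{K'}|^2\qquad\text{subject to }\pi(x_K)=q_K.
\end{equation}
Thus $\Rec^0$ is the identity. For integers $m_v,m_q\geq0$ we define
\[
\Vh=[\Rec^{m_v}\Uh]^d,\qquad Q_h=(\Rec^{m_q}\Uh)\cap L_0^2(\Omega).
\]
The two spaces may use different patches. We omit the superscript of $\Rec$ when the degree is clear.

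\begin{assumption}\label{as:patch}
For a fixed $\sigma\geq1$ and some $L$ with $H:=Lh\leq\diam\Omega$, all patches satisfy
\[
\{K':|x_{K'}-x_K|\leq H\}\subset S(K)\subset\{K':|x_{K'}-x_K|\leq\sigma H\}.
\]
\end{assumption}

By (D1) and (D2), the patches of~\cite{CGLLYZ} with a large prescribed cardinality $\#S$ have this property, with $L$ comparable to $(\#S)^{1/d}$. Let $X$ be a maximal $H$-separated subset of $\Omega$. Oscillation at the patch scale is measured by the seminorm
\[
N(\phi)=\frac1H\bigg(\sum_{x\in X}\min_{t\in\mathbb{R}}\|\phi-t\|_{B(x,(\sigma+2)H)}^2\bigg)^{1/2}.
\]
The balls have bounded overlap, so $N(\phi)\leq CH^{-1}\|\phi\|$.

\begin{lemma}\label{lem:rec}
There is a constant $L_1$ such that, under Assumption~\ref{as:patch} with $L\geq L_1$, problem~\eqref{eq:LS} is uniquely solvable and, for all $q\in\Uh$,
\begin{gather}
\|\Rec q-q\|_{0,h}\leq ChN(q)\leq CL^{-1}\|q\|,\label{eq:near}\\
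\tfrac12\|q\|\leq\|\Rec q\|\leq2\|q\|,\qquad N(q)\leq2N(\Rec q).\label{eq:L2eq}
\end{gather}
\end{lemma}

\begin{proof}
Let $L\geq2$. For a polynomial $P$ of degree at most $m$, put $M=\sup_{B(x_K,H)}(|P|+H|\nabla P|)$. By (D1), $\Omega\cap B(x_K,H/2)$ contains a ball $B'$ of radius $cH$. Equivalence of norms on polynomials gives $M\leq CH^{-d/2}\|P\|_{B'}$. Every element $K'$ meeting $B'$ belongs to $S(K)$, and $|P|\leq|P(x_{K'})|+M/L$ on $K'\cap B'$. For large $L$ we conclude that
\[
M^2\leq CL^{-d}\sum_{K'\in S(K)}|P(x_{K'})|^2 .
\]
This proves unique solvability.

Now take $P=\pi-q_K$. Its values on the patch are the orthogonal projection of $(q_{K'}-q_K)_{K'}$ onto the values of polynomials vanishing at $x_K$. Hence
\begin{equation}\label{eq:local}
\sup_K\big(|\Rec q-q|+h|\nabla\Rec q|\big)^2\leq CL^{-2-d}\sum_{K'\in S(K)}|q_{K'}-q_K|^2.
\end{equation}
Assign each $K$ to a point $x\in X$ with $|x_K-x|\leq H$. Its patch then lies in $B(x,(\sigma+2)H)$, which contains at most $CL^d$ elements. We use $|q_{K'}-q_K|^2\leq2|q_{K'}-t|^2+2|q_K-t|^2$ with the optimal $t$ for that ball, multiply by $h^d$ and sum. This gives~\eqref{eq:near}.

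Finally, $N(q)\leq N(\Rec q)+CH^{-1}\|\Rec q-q\|\leq N(\Rec q)+CL^{-1}N(q)$. Both parts of~\eqref{eq:L2eq} follow for large $L$.
\end{proof}

\begin{lemma}\label{lem:approx}
Under the hypotheses of Lemma~\ref{lem:rec}, let $1\leq s\leq m+1$ be an integer and $w\in H^s(\Omega)$. Then some $w_h\in\Rec^m\Uh$ satisfies $\|w-w_h\|_{0,h}\leq C_Lh^s\|w\|_{H^s(\Omega)}$. For $s=1$ the bound is $Ch\|\nabla w\|$.
\end{lemma}

\begin{proof}
For $s=1$, take $w_h=\Rec\overline w$. The Poincar\'e inequality on the domains in (D3) gives $N(w)\leq C\|\nabla w\|$. Therefore $N(\overline w)\leq C\|\nabla w\|$ by~\eqref{eq:basic}, and~\eqref{eq:near} applies.

For $s\geq2$, extend $w$ to $H^s(\mathbb{R}^d)$ and reconstruct from the values $w(x_K)$. The local fit reproduces polynomials of degree $m$, and it is bounded in the maximum norm by~\eqref{eq:local}. The Bramble--Hilbert lemma on the balls $B(x_K,(\sigma+1)H)$ gives the estimate, as in~\cite{LMSY}.
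\end{proof}

\section{Numerical Scheme}

For $\bv\in[H^1(\Th)]^d$ and $q\in H^1(\Th)$, define
\begin{align}
b_{\ba}(\bv,q)&=-(\nabla_h\cdot\bv,q)+\sum_{e\in\eh}\int_e\avg{q}\jump{\bv\cdot\bn}\ds-\sum_{e\in\ehi}\int_e\jump{\ba\cdot\bv}\cdot\jump{q}\ds\label{eq:b1}\\
&=(\bv,\nabla_hq)-\sum_{e\in\ehi}\int_e\big(\avg{\bv}\cdot\bn^++\ba\cdot(\bv^+-\bv^-)\big)(q^+-q^-)\ds.\label{eq:b2}
\end{align}
The two lines agree by integration by parts, and $b_0$ is the coupling form of~\cite{CGLLYZ}. The trace inequality gives
\begin{equation}\label{eq:cont}
|b_{\ba}(\bv,q)|\leq C\|\bv\|_{0,h}|q|_{1,h}.
\end{equation}
For $\bw\in[H^1(\Omega)]^d$ and $\psi\in H^1(\Omega)$ we have the consistency relations
\begin{equation}\label{eq:cons}
b_{\ba}(\bw,q)=-(\nabla\cdot\bw,q)+\int_\Gamma\bw\cdot\bn\,q\ds,\qquad b_{\ba}(\bv,\psi)=(\bv,\nabla\psi).
\end{equation}
The discrete problem is to find $(\bu_h,p_h)\in\Vh\times Q_h$ with
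\begin{equation}\label{eq:scheme}
\mathcal{A}(\bu_h,p_h;\bv,q)=\mathcal{F}(q)\qquad\forall\,(\bv,q)\in\Vh\times Q_h,
\end{equation}
where
\[
\mathcal{A}(\bu,p;\bv,q)=(\bK^{-1}\bu,\bv)+b_{\ba}(\bv,p)+b_{\ba}(\bu,q),\qquad
\mathcal{F}(q)=-(f,q)+\int_\Gamma gq\ds.
\]
The Darcy and Stokes inf-sup constants are
\[
\beta_h=\inf_{0\neq q\in Q_h}\sup_{0\neq\bv\in\Vh}\frac{b_{\ba}(\bv,q)}{\|\bv\|\,|q|_{1,h}},\qquad
\beta_h^{\mathrm S}=\inf_{0\neq q\in Q_h}\sup_{0\neq\bv\in\Vh}\frac{b_{\ba}(\bv,q)}{\|\bv\|_{1,h}\|q\|}.
\]
We write $\beta_h^0$ for $\beta_h$ when $m_v=m_q=0$.

For $\phi\in H^1(\Th)$, define the discrete gradient $G\phi\in[\Uh]^d$ by $(G\phi,\bv)=b_{\ba}(\bv,\phi)$ for all $\bv\in[\Uh]^d$. Then $\|G\phi\|\leq C|\phi|_{1,h}$, and $\beta_h^0$ is the infimum of $\|Gq\|/|q|_{1,h}$ over nonconstant $q\in\Uh$. For $q\in\Uh$, formula~\eqref{eq:b2} gives
\begin{equation}\label{eq:G}
|K|\,(Gq)_K=\sum_{e\in\ehi,\ e\subset\partial K}|e|\,\big(\tfrac12\bn_{K,e}+\ba\big)(q_{K_e}-q_K),
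\end{equation}
where $K_e$ is the neighbor across $e$ and $\bn_{K,e}$ points out of $K$.

The next lemma holds for every $\ba$. It is a local form of Verf\"urth's argument~\cite{Ver}.

\begin{lemma}\label{lem:necas}
Let $x\in\Omega$, $r\geq h$ and $B^*=B(x,(C_\Omega+2)r)$. For all $\phi\in H^1(\Th)$,
\[
\min_{t\in\mathbb{R}}\|\phi-t\|_{B(x,r)}\leq C\big(r\|G\phi\|_{B^*}+h|\phi|_{1,h,B^*}\big).
\]
\end{lemma}

\begin{proof}
Take $\omega$ from (D3), and let $t$ be the mean of $\phi$ on $\omega$. Choose $\bw\in[H^1_0(\omega)]^d$ with $-\nabla\cdot\bw=\phi-t$ and $r^{-1}\|\bw\|_\omega+\|\nabla\bw\|_\omega\leq C\|\phi-t\|_\omega$, and extend it by zero. By~\eqref{eq:cons},
\[
\|\phi-t\|_\omega^2=b_{\ba}(\bw,\phi)=(G\phi,\overline{\bw})+b_{\ba}(\bw-\overline{\bw},\phi).
\]
All elements meeting $\omega$ lie in $B^*$. By~\eqref{eq:b2} and~\eqref{eq:basic}, the right side is at most $\|G\phi\|_{B^*}\|\bw\|+Ch\|\nabla\bw\|\,|\phi|_{1,h,B^*}$.
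\end{proof}

We first treat the piecewise constant pair, for which we obtain a pointwise estimate.

\begin{theorem}\label{thm:P0}
Let $\Th$ be a shape-regular quasi-uniform polytopal mesh, and let $|\ba|>1/2$. For $q\in\Uh$ and any neighbors $K,K'$,
\begin{equation}\label{eq:pointwise}
|q_K-q_{K'}|\leq Ch\max_{K''\in\Th}\mathrm{e}^{-c|x_K-x_{K''}|/h}\,|(Gq)_{K''}|.
\end{equation}
In particular, $\beta_h^0\geq c$.
\end{theorem}

\begin{proof}
The last assertion follows by squaring~\eqref{eq:pointwise}, bounding the maximum by a sum, and summing over faces. To prove~\eqref{eq:pointwise}, we dilate so that $h=1$. This changes neither $\ba$ nor the constants in (D1)--(D3) and Lemma~\ref{lem:necas}. Set
\[
J_K=\max_e|q_{K_e}-q_K|,\qquad Y_K=|(Gq)_K|,\qquad\hat{\ba}=\ba/|\ba|.
\]
Here and below, $e$ runs over the interior faces of $K$. By~\eqref{eq:G},
\begin{equation}\label{eq:markov}
|K|\,\hat{\ba}\cdot(Gq)_K=\sum_e\tau_{K,e}(q_{K_e}-q_K),\qquad
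\tau_{K,e}=|e|\big(|\ba|+\tfrac12\hat{\ba}\cdot\bn_{K,e}\big).
\end{equation}
Since $|\ba|>1/2$, we have $c\leq\tau_{K,e}\leq C$. Consequently, if $q\leq M$ on $K$ and on all its neighbors, then
\begin{equation}\label{eq:harnack}
M-q_{K'}\leq C(M-q_K+Y_K)\qquad\text{for every neighbor }K'\text{ of }K.
\end{equation}

If the dilated domain has bounded diameter, the number of elements is bounded. We then take $M=\max q$ and iterate~\eqref{eq:harnack} from an element where the maximum is attained. This gives $\max q-\min q\leq C\max Y$, and hence~\eqref{eq:pointwise}. We may therefore assume that $\diam\Omega$ exceeds any fixed constant.

In Steps 1--3 we find constants $R,\eta>0$ such that, for every element $K_0$ with $x_0=x_{K_0}$,
\begin{equation}\label{eq:claim}
J_K\leq1\text{ and }Y_K\leq\eta\text{ for all }K\text{ meeting }B(x_0,R)\quad\Longrightarrow\quad J_{K_0}\leq\tfrac12.
\end{equation}
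Assume the left side. In these steps, $C$ and $c$ are independent of $R$ and $\eta$.

\emph{Step 1: the jumps decay away from $\Gamma$.}
Let $\ell\geq3$, and put $E(x)=\sum_{|x_K-x|\leq\ell}J_K^2$. Suppose that $x\in\Omega$ and $\delta(x)\geq3\ell$. Choose $0\leq\chi\leq1$ with Lipschitz constant $1/\ell$, equal to $1$ on $B(x,\ell)$ and to $0$ outside $B(x,2\ell)$, and set $\chi_K=\chi(x_K)$. The elements with $\chi_K\neq0$ and their neighbors lie in $B=B(x,3\ell)$ and have no boundary face. For each of them,
\[
\sum_e(\tau_{K,e}-\tau_{K_e,e})=\hat{\ba}\cdot\sum_e|e|\,\bn_{K,e}=0.
\]
Multiply~\eqref{eq:markov} by $-2\chi_Kq_K$ and sum over $K$. Using $2q_K(q_K-q_{K_e})=(q_K-q_{K_e})^2+q_K^2-q_{K_e}^2$ and the last identity, we obtain
\[
-2\sum_K\chi_Kq_K|K|\,\hat{\ba}\cdot(Gq)_K
=\sum_K\chi_K\sum_e\tau_{K,e}(q_K-q_{K_e})^2+\sum_Kq_K^2\sum_e\tau_{K_e,e}(\chi_K-\chi_{K_e}).
\]
By Young's inequality, $E(x)\leq C\ell\|Gq\|_B^2+C\ell^{-1}\|q\|_B^2$.

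We may subtract any constant from $q$ in this estimate, so Lemma~\ref{lem:necas} applies to the last term. The enlarged ball is covered by a bounded number of balls of radius $\ell$. This gives
\[
E(x)\leq C\ell\|Gq\|_{B(x,C_1\ell)}^2+\frac C\ell\sup_{y\in\Omega\cap B(x,C_1\ell)}E(y),
\]
with $C$ and $C_1\geq3$ independent of $\ell$. We fix $\ell$ so that $C/\ell\leq1/2$.

Let $0<t\leq\delta(x_K)$ and $B(x_K,t)\subset B(x_0,R)$. Starting from $x=x_K$, the inequality can be iterated $j$ times if $(j+1)C_1\ell\leq t$. The result is $E(x_K)\leq C(2^{-j}+\eta^2)$. Thus
\begin{equation}\label{eq:decay}
J_K\leq C(\mathrm{e}^{-ct}+\eta).
\end{equation}
For bounded $t$ this is immediate from $J_K\leq1$.

\emph{Step 2: $q$ is bounded, and almost constant away from $\Gamma$.}
Let $1\leq r\leq\rho$ be parameters, and set $R=(8C_\Omega+7)\rho$. If $\delta(x_0)\geq r$, then~\eqref{eq:decay} with $t=r$ proves~\eqref{eq:claim} for large $r$ and small $\eta$. So assume that $\delta(x_0)<r$.

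Join two points $x_K,x_{K'}\in B(x_0,2\rho)$ by the curve in (D2). Every element $K''$ meeting this curve has $|x_{K''}-x_0|\leq(4C_\Omega+3)\rho$ and $\delta(x_{K''})\leq(4C_\Omega+4)\rho$. Hence~\eqref{eq:decay} holds for $K''$ with $t=\delta(x_{K''})$. We sum over these elements. By (D2), the exponential terms are dominated by two geometric series, so
\begin{equation}\label{eq:flat}
|q_K-q_{K'}|\leq C_2\big(\mathrm{e}^{-c_2\min\{\delta(x_K),\delta(x_{K'})\}}+\rho\eta\big).
\end{equation}
The constants $C_2$ and $c_2$ are independent of $r$, $\rho$ and $\eta$.

Suppose that $\diam\Omega\geq C_\Omega(r+1)$. By (D1) and (D2), every element $K$ is joined to an element $K^\sharp$ with $\delta(x_{K^\sharp})\geq r$ by a chain of at most $n=n(r)$ successive neighbors. The elements of the chain and their neighbors have collocation points within distance $2n$ of $x_K$. We require
\[
\rho>2n,\qquad\rho\eta\leq\mathrm{e}^{-c_2r},
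\]
and we subtract a constant so that $q$ vanishes on $K_0^\sharp$. Then~\eqref{eq:flat} yields
\begin{equation}\label{eq:twobounds}
|q_K|\leq2C_2\quad\text{if }x_K\in B(x_0,2\rho),\qquad
|q_{K^\sharp}|\leq2C_2\mathrm{e}^{-c_2r}\quad\text{if }x_K\in B(x_0,\rho).
\end{equation}

\emph{Step 3: there is no boundary layer.}
Put $\varepsilon=5C_2/\rho$. Let $K_*$ maximize $q_K-\varepsilon|x_K-x_0|$ among the elements with $x_K\in B(x_0,2\rho)$. Comparison with $K_0$ and the first bound in~\eqref{eq:twobounds} show that $x_{K_*}\in B(x_0,\rho)$. Maximality also gives
\[
q_K\leq q_{K_*}+\varepsilon\min\{|x_K-x_{K_*}|,\,|x_K-x_0|\}\qquad\text{for }x_K\in B(x_0,2\rho).
\]
Therefore $q\leq M:=q_{K_*}+2n\varepsilon$ on the chain from $K_*$ to $K_*^\sharp$ and its neighbors. The same bound holds on $K_0$ and its neighbors.

Iterating~\eqref{eq:harnack} along the chain gives $M-q_{K_*^\sharp}\leq C(r)(\varepsilon+\eta)$, where $C(r)$ is independent of $\rho$ and $\eta$. By~\eqref{eq:twobounds},
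\[
q_K\leq M\leq2C_2\mathrm{e}^{-c_2r}+C(r)(\varepsilon+\eta)\qquad\text{for }K_0\text{ and its neighbors}.
\]
The same argument applies to $-q$. Hence
\[
J_{K_0}\leq4C_2\mathrm{e}^{-c_2r}+2C(r)\big(5C_2/\rho+\eta\big).
\]
We choose first $r$ large, then $\rho$ large, and then $\eta$ small. This proves~\eqref{eq:claim}.

\emph{Step 4: the global estimate.}
By homogeneity, \eqref{eq:claim} implies that every $q\in\Uh$ satisfies
\[
J_{K_0}\leq\tfrac12\max_{|x_K-x_0|\leq R+1}\max\{J_K,\eta^{-1}Y_K\}.
\]
Fix $y\in\Omega$ and set $\theta_K=2^{-|x_K-y|/(2R+2)}$. Then $\theta_{K_0}\leq\sqrt2\,\theta_K$ for every $K$ in this maximum. Therefore
\[
\max_K\theta_KJ_K\leq2^{-1/2}\max\Big\{\max_K\theta_KJ_K,\ \eta^{-1}\max_K\theta_KY_K\Big\}.
\]
It follows that $\max\theta_KJ_K\leq\eta^{-1}\max\theta_KY_K$. Letting $y$ run over the collocation points proves~\eqref{eq:pointwise}.
\end{proof}

Step 4 is an elementary case of the known principle that lower bounds for banded matrices pass between $\ell^p$ spaces; see~\cite{Tes}.

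The next lemma transfers stability between the piecewise constants and all higher degrees. For fixed $L$, its first assertion is the norm equivalence of~\cite{LLY}.

\begin{lemma}\label{lem:transfer}
Let $\ba\in\mathbb{R}^d$ be arbitrary, and let Assumption~\ref{as:patch} hold with $L\geq L_1$. Then
\begin{gather}
c|q|_{1,h}\leq|\Rec q|_{1,h}\leq C|q|_{1,h}\qquad\forall\,q\in\Uh,\label{eq:H1eq}\\
c\beta_h^0-CL^{-1}\leq\beta_h\leq C\beta_h^0+CL^{-1},\qquad\beta_h^{\mathrm S}\geq c\beta_h.\label{eq:transfer}
\end{gather}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:necas} with $r=(\sigma+2)H$ and sum the squares over $x\in X$. For every $\psi\in H^1(\Th)$ this gives
\begin{equation}\label{eq:N}
N(\psi)\leq C\big(\|G\psi\|+L^{-1}|\psi|_{1,h}\big)\leq C|\psi|_{1,h}.
\end{equation}
Let $\phi=\Rec q$. By~\eqref{eq:basic} and Lemma~\ref{lem:rec},
\[
|\phi-q|_{1,h}\leq C\min\{N(q),N(\phi)\}.
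\]
Together with~\eqref{eq:N}, this proves~\eqref{eq:H1eq}. Since $\|G\phi-Gq\|\leq C|\phi-q|_{1,h}$, it also proves
\begin{equation}\label{eq:GG}
\|Gq\|\leq C\big(\|G\phi\|+L^{-1}|\phi|_{1,h}\big),\qquad
\|G\phi\|\leq C\big(\|Gq\|+L^{-1}|q|_{1,h}\big).
\end{equation}
For $\bv\in[\Uh]^d$, estimates~\eqref{eq:cont} and~\eqref{eq:near} give
$|b_{\ba}(\Rec\bv,\phi)-(G\phi,\bv)|\leq CL^{-1}\|\bv\|\,|\phi|_{1,h}$.
With~\eqref{eq:L2eq}, we deduce
\[
\tfrac12\|G\phi\|-CL^{-1}|\phi|_{1,h}\leq\sup_{\bv\in\Vh}\frac{b_{\ba}(\bv,\phi)}{\|\bv\|}\leq2\|G\phi\|+CL^{-1}|\phi|_{1,h}.
\]
None of these quantities changes when a constant is added to $q$. Combining this with~\eqref{eq:GG} and~\eqref{eq:H1eq} gives the two bounds for $\beta_h$.

For the Stokes constant, let $\phi\in Q_h$ and $\Sigma=\sup_{\bv\in\Vh}b_{\ba}(\bv,\phi)/\|\bv\|_{1,h}$. Take $\bw\in[H_0^1(\Omega)]^d$ with $-\nabla\cdot\bw=\phi$ and $\|\nabla\bw\|\leq C\|\phi\|$. Lemma~\ref{lem:approx} provides $\bw_h\in\Vh$ with $\|\bw-\bw_h\|_{0,h}\leq Ch\|\phi\|$, and then $\|\bw_h\|_{1,h}\leq C\|\phi\|$ by~\eqref{eq:basic}. Thus
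\[
\|\phi\|^2=b_{\ba}(\bw_h,\phi)+b_{\ba}(\bw-\bw_h,\phi)\leq C\big(\Sigma+h|\phi|_{1,h}\big)\|\phi\|.
\]
The inverse inequality $\|\bv\|_{1,h}\leq Ch^{-1}\|\bv\|$ on $\Vh$ gives $\beta_hh|\phi|_{1,h}\leq C\Sigma$. Since $\beta_h\leq C$, we conclude that $\beta_h\|\phi\|\leq C\Sigma$.
\end{proof}

Theorem~\ref{thm:P0} and Lemma~\ref{lem:transfer} together give the main result.

\begin{theorem}\label{thm:main}
Let $m_v,m_q\geq0$ and $|\ba|>1/2$. There are constants $L_0$ and $c>0$, depending only on $\Omega$, the mesh regularity, $m_v$, $m_q$, $\sigma$ and $\ba$, such that
\[
\beta_h\geq c,\qquad\beta_h^{\mathrm S}\geq c
\]
on every shape-regular quasi-uniform polytopal mesh whose patches satisfy Assumption~\ref{as:patch} with $L\geq L_0$.
\end{theorem}

The form $(\bK^{-1}\cdot,\cdot)$ is coercive on $\Vh$ in $L^2$. Under the hypotheses of Theorem~\ref{thm:main}, Brezzi's theorem~\cite{BBF} therefore shows that~\eqref{eq:scheme} is uniquely solvable. It also gives, for all $(\bw,\phi)\in\Vh\times Q_h$,
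\begin{equation}\label{eq:stab}
c\big(\|\bw\|+|\phi|_{1,h}\big)\leq\sup_{(\bv,q)\in\Vh\times Q_h}\frac{\mathcal{A}(\bw,\phi;\bv,q)}{\|\bv\|+|q|_{1,h}}\leq C\big(\|\bw\|+|\phi|_{1,h}\big).
\end{equation}

\begin{theorem}\label{thm:error}
Assume the hypotheses of Theorem~\ref{thm:main}, with $m_q\geq1$ and $L$ fixed. Let $(\bu,p)$ be the weak solution of~\eqref{eq:darcy}, and put $s=\min\{m_v+1,m_q\}$.
\begin{enumerate}
\item[(i)] As $h\to0$, we have $\|\bu-\bu_h\|+|p-p_h|_{1,h}\to0$.
\item[(ii)] If $\bu\in[H^s(\Omega)]^d$ and $p\in H^{s+1}(\Omega)$, then
\[
\|\bu-\bu_h\|_{0,h}+|p-p_h|_{1,h}\leq C_Lh^s\big(\|\bu\|_{H^s(\Omega)}+\|p\|_{H^{s+1}(\Omega)}\big).
\]
\item[(iii)] Suppose in addition that~\eqref{eq:darcy} with $g=0$ is $H^2$-regular, meaning that its solution operator maps $L_0^2(\Omega)$ boundedly into $[H^1(\Omega)]^d\times H^2(\Omega)$. Then, with a constant that also depends on this bound,
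\[
\|p-p_h\|\leq C_Lh^{s+1}\big(\|\bu\|_{H^s(\Omega)}+\|p\|_{H^{s+1}(\Omega)}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(ii) By~\eqref{eq:cons}, $\mathcal{A}(\bu-\bu_h,p-p_h;\cdot)$ vanishes on $\Vh\times Q_h$. From~\eqref{eq:stab}, \eqref{eq:cont} and~\eqref{eq:basic} we obtain
\[
\|\bu-\bu_h\|_{0,h}+|p-p_h|_{1,h}\leq C\inf_{(\bv,q)\in\Vh\times Q_h}\big(\|\bu-\bv\|_{0,h}+|p-q|_{1,h}\big).
\]
Lemma~\ref{lem:approx} bounds the right side, since subtracting the mean from $q$ does not change $|p-q|_{1,h}$.

(iii) Let $(\boldsymbol z,\psi)$ solve~\eqref{eq:darcy} with source $p-p_h$ and $g=0$. Let $(\boldsymbol z_h,\psi_h)$ be its approximation from Lemma~\ref{lem:approx}, with the mean of $\psi_h$ removed. By~\eqref{eq:cons} and Galerkin orthogonality,
\[
\|p-p_h\|^2=-\mathcal{A}(\bu-\bu_h,p-p_h;\boldsymbol z-\boldsymbol z_h,\psi-\psi_h)
\leq C_Lh\|p-p_h\|\big(\|\bu-\bu_h\|_{0,h}+|p-p_h|_{1,h}\big).
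\]

(i) Let $(\tilde{\bu},\tilde p)$ be smooth on $\overline\Omega$, and let $(\tilde{\bu}_h,\tilde p_h)\in\Vh\times Q_h$ approximate it as above. For $q\in Q_h$, nodal averaging on the simplicial refinement~\cite{KP} gives $q_c\in H^1(\Omega)$ with $\|q-q_c\|_{0,h}\leq Ch|q|_{1,h}$. In particular, $\|\nabla q_c\|\leq C|q|_{1,h}$ and $\|q-q_c\|_{L^2(\Gamma)}\leq Ch^{1/2}|q|_{1,h}$. Using $\mathcal{F}(q_c)=(\bu,\nabla q_c)$ and~\eqref{eq:cons}, we find
\begin{align*}
\mathcal{F}(q)-\mathcal{A}(\tilde{\bu},\tilde p;\bv,q)
={}&\big(\bK^{-1}(\bu-\tilde{\bu})+\nabla(p-\tilde p),\bv\big)+(\bu-\tilde{\bu},\nabla q_c)\\
&-(f-\nabla\cdot\tilde{\bu},q-q_c)+\int_\Gamma(g-\tilde{\bu}\cdot\bn)(q-q_c)\ds.
\end{align*}
The second line is $O(h^{1/2})|q|_{1,h}$. Replacing $(\tilde{\bu},\tilde p)$ by $(\tilde{\bu}_h,\tilde p_h)$ on the left changes it by $O(h)(\|\bv\|+|q|_{1,h})$. Now apply~\eqref{eq:stab} to $(\bu_h-\tilde{\bu}_h,p_h-\tilde p_h)$. This gives
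\[
\limsup_{h\to0}\big(\|\bu-\bu_h\|+|p-p_h|_{1,h}\big)\leq C\big(\|\bu-\tilde{\bu}\|+\|\nabla(p-\tilde p)\|\big).
\]
By density, the right side can be made arbitrarily small.
\end{proof}

The regularity in (iii) holds in the setting of~\cite{CGLLYZ}, where $\Omega$ is convex and the permeability is a Lipschitz scalar. For $m_v=m_q=m$, the pressure estimate is then $O(h^{m+1})$ for even as well as odd $m$. For $m_q=m_v+1$, which uses the same number of unknowns, both $L^2$ estimates have the optimal order.

\section{Preconditioning Method}

We represent $\Vh$ and $Q_h$ by the underlying piecewise constants, taking those for the pressure modulo constants. Let $\mathbf{A}$ be the matrix of~\eqref{eq:scheme}, and define
\[
\mathbf{A}=\begin{bmatrix}M&B^{\mathrm T}\\B&0\end{bmatrix},\qquad
\mathbf{A}_0=\begin{bmatrix}M_0&0\\0&S_0\end{bmatrix}.
\]
Here $M_0$ is the diagonal matrix of $\|\cdot\|^2$ on $[\Uh]^d$, and $S_0$ is the two-point matrix of $|\cdot|_{1,h}^2$ on $\Uh/\mathbb{R}$. The use of piecewise constants follows~\cite{CGLLYZ,LLY}, and the block structure is the standard one~\cite{MW}. The preconditioner of~\cite{CGLLYZ} requires elliptic solves for both the velocity and the pressure. Here only the pressure needs one.

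\begin{theorem}\label{thm:minres}
Under the hypotheses of Theorem~\ref{thm:main}, the eigenvalues of $\mathbf{A}_0^{-1}\mathbf{A}$ lie in $[-C,-c]\cup[c,C]$, with $c$ and $C$ independent of $h$ and $L$. The preconditioned MINRES residuals satisfy
\[
\|\mathbf{r}_k\|_{\mathbf{A}_0}\leq2\Big(\frac{C-c}{C+c}\Big)^{\lfloor k/2\rfloor}\|\mathbf{r}_0\|_{\mathbf{A}_0},
\]
where $\mathbf{r}_k=\mathbf{A}_0^{-1}(\mathbf{f}-\mathbf{A}\mathbf{x}_k)$, $\mathbf{f}$ is the load vector and $\mathbf{x}_k$ is the $k$th iterate.
\end{theorem}

\begin{proof}
By~\eqref{eq:L2eq} and~\eqref{eq:H1eq}, estimate~\eqref{eq:stab} reads
\[
c\|\mathbf{x}\|_{\mathbf{A}_0}\leq\sup_{\mathbf{y}\neq0}\frac{\mathbf{y}^{\mathrm T}\mathbf{A}\mathbf{x}}{\|\mathbf{y}\|_{\mathbf{A}_0}}=\|\mathbf{A}_0^{-1}\mathbf{A}\mathbf{x}\|_{\mathbf{A}_0}\leq C\|\mathbf{x}\|_{\mathbf{A}_0}.
\]
The matrix $\mathbf{A}_0^{-1}\mathbf{A}$ is self-adjoint in the $\mathbf{A}_0$ inner product, so this locates its spectrum. The residual bound follows by comparing the MINRES polynomial in $t$ with the normalized Chebyshev polynomial in $t^2$ for the interval $[c^2,C^2]$.
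\end{proof}

\section{The Central Flux and Small Shifts}

This section determines when the shift can be omitted and shows that it cannot be omitted in general. The examples are analytical.

\subsection{A Parity Criterion}
Let $\ba=0$, and let $\Th$ be a conforming simplicial mesh. Call an interior vertex ($d=2$) or an interior edge ($d=3$) \emph{odd} if it belongs to an odd number of elements. Let $\mathcal{O}_h$ be the union of the odd vertices or edges, and put
\[
\rho_h=1+\frac1h\sup_{x\in\Omega}\dist(x,\Gamma\cup\mathcal{O}_h),\qquad
\lambda_h=\min_{0\neq q\in\Uh}\frac{\sum_{e\in\eh}\avg{q}_e^2}{\sum_Kq_K^2}.
\]
Thus $4\lambda_h$ is the least eigenvalue of the signless Laplacian of the dual graph, with an added boundary term. The link between such eigenvalues and bipartiteness is classical~\cite{DR}. The link between checkerboard modes and mesh connectivity is discussed in~\cite{HTR}.

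\begin{theorem}\label{thm:parity}
For $\ba=0$ on a shape-regular quasi-uniform conforming simplicial mesh,
\begin{equation}\label{eq:parity}
c\lambda_h^{1/2}\leq\beta_h^0\leq C\lambda_h^{1/2},\qquad c\rho_h^{-d-1}\leq\lambda_h\leq C\rho_h^{-2}.
\end{equation}
Hence $\beta_h^0$ is bounded away from zero along a family of meshes if and only if $\rho_h$ is bounded. For arbitrary degrees, under Assumption~\ref{as:patch} with $L\geq L_1$,
\[
c\lambda_h^{1/2}-CL^{-1}\leq\beta_h\leq C\lambda_h^{1/2}+CL^{-1}.
\]
In particular, if $\rho_h\leq\rho$ and $L\geq C\rho^{(d+1)/2}$, then $\beta_h$ and $\beta_h^{\mathrm S}$ are at least $c\rho^{-(d+1)/2}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}, it suffices to prove~\eqref{eq:parity}. Note that $\lambda_h\leq C$ and $\beta_h^0\leq C$. Since $\sum_{e\subset\partial K}|e|\bn_{K,e}=0$, formula~\eqref{eq:G} becomes
\[
|K|(Gq)_K=\sum_{e\subset\partial K}|e|\,\bn_{K,e}\avg{q}_e.
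\]
So $(Gq)_K$ is the gradient of the affine (Crouzeix--Raviart) function with values $\avg{q}_e$ at the face barycenters.

Let $\mu_K$ be the value of this function at $x_K$. Then $|\avg{q}_e-\mu_K|\leq h|(Gq)_K|$ for every face of $K$. It follows that $|\mu|_{1,h}\leq C\|Gq\|$ and $\sum_e\avg{q-\mu}_e^2\leq Ch^{2-d}\|Gq\|^2$. Therefore
\[
|q-\mu|_{1,h}^2\leq Ch^{d-2}\sum_K(q_K-\mu_K)^2\leq C\lambda_h^{-1}\|Gq\|^2,
\]
which gives $\beta_h^0\geq c\lambda_h^{1/2}$.

Conversely, let $q$ attain $\lambda_h$, with $\sum q_K^2=1$. Then $\|Gq\|^2\leq Ch^{d-2}\lambda_h$. Writing each $q_K$ as an average plus half a jump gives $1\leq C\lambda_h+Ch^{2-d}|q|_{1,h}^2$. For small $\lambda_h$ this yields $\beta_h^0\leq C\lambda_h^{1/2}$. Otherwise that bound is trivial.

Next, $q_{K_e}=2\avg{q}_e-q_K$ on every interior face. Going once around an odd vertex or edge expresses the value on an adjacent element as an alternating sum of boundedly many face averages. On an element with a boundary face, the value is itself a face average. By (D2), every element is joined to an element of one of these two kinds by at most $C\rho_h$ successive neighbors. Hence
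\[
q_K^2\leq C\rho_h\sum_{e\subset B(x_K,C\rho_hh)}\avg{q}_e^2.
\]
Summation over $K$ gives $\lambda_h\geq c\rho_h^{-d-1}$.

For the last bound we may assume that $\rho_h$ is large. Then $\Omega$ contains a ball $B$ of radius $\rho_hh/2$ that misses $\mathcal{O}_h$. Since $B$ is simply connected and all vertices ($d=2$) or edges ($d=3$) meeting it have even valence, every closed curve in $B$ in general position crosses an even number of faces. The elements meeting $B$ can therefore be given signs $\zeta_K=\pm1$ that change across every face meeting $B$. Let $\chi$ be the radial tent function of height one supported in the concentric ball of half the radius, and set $q_K=\zeta_K\chi(x_K)$. At most $C\rho_h^d$ face averages are nonzero, and each is at most $C/\rho_h$ in size, while $\sum q_K^2\geq c\rho_h^d$. Thus $\lambda_h\leq C\rho_h^{-2}$.
\end{proof}

Splitting every simplex at its barycenter creates vertices ($d=2$) or edges ($d=3$) of valence three. On such meshes, the central flux is therefore stable for all degrees if the patches are wide enough. In two dimensions, uniform refinement has the opposite effect, because every new interior vertex has valence six.

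\subsection{Structured Meshes}
The following obstruction applies to small patches as well as wide ones. It does not use Assumption~\ref{as:patch}.

\begin{example}\label{ex:structured}
Let $\ba=0$, and let $m_v,m_q\geq0$ be arbitrary. Suppose that in a fixed open set $U\subset\Omega$ the meshes are scaled copies of one tiling. The tiling is either Cartesian or, for $d=2$, a three-directional tiling by congruent triangles. The second case occurs under uniform refinement of any triangulation.

Suppose that all patches have diameter $O(h)$ and make~\eqref{eq:LS} uniquely solvable. In $U$, let them follow a fixed rule that commutes with the translations and point reflections of the tiling. Complete layers of elements have this property, and so does the rule of~\cite{CGLLYZ} when no ties must be broken. Then, with constants depending on the rule,
\[
\beta_h\leq Ch,\qquad\beta_h^{\mathrm S}\leq Ch.
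\]
\end{example}

\begin{proof}
We first work on the infinite tiling. Let $\zeta=\pm1$ be its two-coloring, and let $\psi_K$ be the degree $m_v$ reconstruction of the indicator of $K$. Define $\boldsymbol\gamma_K\in\mathbb{R}^d$ by $\boldsymbol\gamma_K\cdot\boldsymbol\xi=b_0(\psi_K\boldsymbol\xi,\Rec\zeta)$ for $\boldsymbol\xi\in\mathbb{R}^d$. We claim that $\boldsymbol\gamma_K=0$.

A point reflection $\iota$ of the tiling commutes with both reconstructions, and $b_0(\bv\circ\iota,q\circ\iota)=-b_0(\bv,q)$. In the Cartesian case, the reflection in $x_K$ preserves $K$ and $\zeta$. Hence $\boldsymbol\gamma_K=-\boldsymbol\gamma_K=0$.

In the triangular case, the reflection in an edge midpoint exchanges two neighbors and reverses $\zeta$. Hence $\boldsymbol\gamma_K$ is independent of $K$. Sum over the elements in a disc of large radius $r$. Since $\Rec$ reproduces constants, the sum of the $\psi_K$ is locally constant outside a strip of bounded width around the circle. By~\eqref{eq:b1}, the sum of the $\boldsymbol\gamma_K$ is $O(r)$. It has at least $cr^2$ equal terms, so again $\boldsymbol\gamma_K=0$.

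Now fix $0\neq\chi\in C_c^\infty(U)$, take $h$ small, and set $q_K=\zeta_K\chi(x_K)$. Let $\bv\in[\Uh]^d$. Only the elements $K$ within $O(h)$ of the support of $\chi$ contribute to $b_0(\Rec\bv,\Rec q)$, and the claim gives
\[
|b_0(\Rec\bv,\Rec q)|=\Big|\sum_Kb_0\big(\psi_K\bv_K,\Rec(q-\chi(x_K)\zeta)\big)\Big|\leq Ch^d\sum_K|\bv_K|\leq C\|\bv\|.
\]
Here we used that $q-\chi(x_K)\zeta=O(h)$ within distance $O(h)$ of $K$.

Because the reconstructions interpolate at $x_K$, inverse estimates give
\[
\|\bv\|\leq C\|\Rec\bv\|,\qquad|\Rec q|_{1,h}\geq c|q|_{1,h}\geq c/h,\qquad\min_t\|\Rec q-t\|\geq c\min_t\|q-t\|\geq c.
\]
The discrete Friedrichs inequality~\cite{DE} gives $\|\Rec\bv\|\leq C\|\Rec\bv\|_{1,h}$. Testing both inf-sup constants with $\Rec q$ minus its mean proves the assertion.
\end{proof}

\subsection{Sharpness of the Threshold}
For $|\ba|<1/2$, the weights in~\eqref{eq:markov} can be negative, and a spurious pressure can survive at the boundary.

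\begin{example}\label{ex:notch}
Let $0<|\ba|<1/2$, and let $\Omega$ be a square or cube having a side with outward normal $\hat{\ba}=\ba/|\ba|$. There is a shape-regular quasi-uniform family of polytopal meshes of $\Omega$ with $\beta_h^0=0$. On these meshes $\beta_h\leq C/L$ for all degrees, under the hypotheses of Lemma~\ref{lem:transfer}.
\end{example}

\begin{proof}
Start from a Cartesian mesh and choose an element on that side. Cut out of it two boxes $A_1$ and $A_2$ that stand on $\Gamma$ and are translates of each other. They are to touch neither each other nor any other element of the original mesh. Let $K$ be the remainder.

If the boxes have base side $s$ and height $t$, the ratio of their interior boundary area to their base area is $1+2(d-1)t/s$. Since $|\ba|<1/2$, we can choose $s$ and $t$ as fixed small multiples of $h$ so that this ratio equals $1/(2|\ba|)$. Summing over the interior faces of $A_i$, we get
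\[
\sum_e|e|\big(\tfrac12\bn_{A_i,e}+\ba\big)=-\tfrac12s^{d-1}\hat{\ba}+\frac{s^{d-1}}{2|\ba|}\,\ba=0.
\]
Let $q=1$ on $A_1$, $q=-1$ on $A_2$, and $q=0$ elsewhere. By~\eqref{eq:G}, $Gq$ vanishes on $A_1$ and $A_2$. On $K$ the contributions of the two boxes cancel, and no other element has a jump. Hence $Gq=0$ and $\beta_h^0=0$. The last assertion is~\eqref{eq:transfer}.
\end{proof}

\section{Conclusion}

On shape-regular quasi-uniform polytopal meshes, a constant flux shift with $|\ba|>1/2$ makes RDA pairs of all degrees inf-sup stable, provided that the patches are wide enough. The resulting Darcy scheme is symmetric and has a mesh-independent piecewise constant preconditioner. With $m_q=m_v+1$, a smooth solution and $H^2$ regularity, it is optimal in $L^2$ for both variables. Without the shift, the Darcy inf-sup constant on simplicial meshes is governed by a signless graph Laplacian up to $O(1/L)$, and stability fails on the standard structured meshes with symmetric patches. The case $|\ba|=1/2$, realistic values of $L_0$, and graded meshes remain open.

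\end{document}
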